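# Second-Order Convergence of the Split-Complex Backpropagation Algorithm with a Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Wu proved that the split-complex backpropagation algorithm with a momentum (SCBPM) drives the gradient of the error to zero. Their theorem does not distinguish minima from saddle points. We prove that, for small learning rates, strict saddles are avoided from almost all initial weights if the momentum factors are bounded by a constant below 1. The value 1 is sharp: with any larger bound, and arbitrarily small learning rates, a nondegenerate saddle can attract an open set. For unrestricted factors we identify the asymptotic rate and prove that generic saddles are avoided after a random first increment.

Key words: *Complex-valued neural networks, split-complex backpropagation, adaptive momentum, saddle points*

## 1. Introduction

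A split-complex network applies a real activation function separately to the real and imaginary parts of each signal. It is trained by gradient steps, often with a momentum term. Wu et al. [2] chose the momentum factor of each weight vector in proportion to the length of its gradient divided by the length of its last increment. Zhang and Wu [1] carried this rule over to split-complex networks. Assuming bounded output weights, they proved that the error decreases and the gradient tends to zero. They also deduced convergence of the weights when the stationary set is finite. Later work obtained bounded weights from a penalty [3], or avoided boundedness assumptions for plain gradient descent [4]. All these conclusions are of first order.

Gradient descent almost never converges to a strict saddle, that is, a stationary point whose Hessian has a negative eigenvalue [5, 6]. The same holds for a constant momentum factor when the first two iterates are random [7], which is the closest result to ours. These proofs, and the nonsmooth extension [8], need an iteration map that is differentiable at the saddle. The SCBPM is not differentiable there, and it is discontinuous where an increment vanishes. Moreover, its zero initial increment confines the starting states to a null set. To our knowledge, no second-order result is available for this rule.

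We add second-order conclusions to the theorem of [1]. They cover degenerate and nonisolated saddles, and saddles approached while the hidden weights diverge. We also show that, unlike a constant momentum, the adaptive momentum can turn a saddle into an attractor.

Several tools are borrowed. Invariant cones defined by indefinite quadratic forms come from hyperbolic dynamics [9], and the countable covering of the saddles follows [6]. The genericity argument follows Sontag [10], and the use of complex poles of tanh follows Fefferman [11]. The example uses the classical idea of stabilization by periodic forcing, as in Kapitza's pendulum.

Section 2 describes the network and the algorithm, and Section 3 states the results. Section 4 constructs the example. The remaining proofs are in Section 5.

## 2. The Network and the Learning Method

The network has $L$ inputs, $M$ hidden neurons and one output. For a real function $f$, put $f_C(U)=f(U^R)+if(U^I)$, where $R$ and $I$ mark real and imaginary parts. With hidden weights $w_m\in\mathbb C^L$, output weights $v\in\mathbb C^M$ and samples $(z^j,d^j)\in\mathbb C^L\times\mathbb C$, the error is

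$$E(W)=\frac12\sum_{j=1}^J\big|g_C(S(W;z^j))-d^j\big|^2,\qquad S(W;z)=\sum_{m=1}^Mv_mf_C(w_m^Tz).$$

We regard $W$ as a vector in $\mathbb R^N$, $N=2M(L+1)$, divided into the *blocks* $w_m^R,w_m^I,v^R,v^I$. A subscript $b$ selects a block. Write $q^n=-\nabla E(W^n)$. A *run* is a sequence generated by

$$W^{n+1}=W^n+\Delta^{n+1},\qquad \Delta_b^{n+1}=\eta q_b^n+\tau_b^n\Delta_b^n,\qquad \tau_b^n=\min\Big\{\beta,\frac{\tau\|q_b^n\|}{\|\Delta_b^n\|}\Big\},\tag{1}$$

with $\tau_b^n=0$ if $\Delta_b^n=0$. Throughout, $\eta>0$, $\tau=s\eta$ with $0<s<1$, and $a=\eta+\tau$.

The SCBPM of [1] is the case $\beta=\infty$, $\Delta^0=0$. A run of the SCBPM whose factors never exceed a finite $\beta$ is also a run of (1) with that $\beta$. A finite $\beta$ can therefore be read either as a bound observed during training or as an enforced cap.

## 3. Main Results

Fix a closed convex set $\mathcal C\subset\mathbb R^N$ on which $\nabla^2E$ is uniformly continuous and $\|\nabla^2E\|\le K$, where $K>0$. We use the following assumptions.

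**(A1)** The functions $f,g$ and their first two derivatives are bounded, and $f'',g''$ are uniformly continuous.

**(A2)** $W^n\in\mathcal C$ for all $n$.

**(A3)** Either $E$ has finitely many stationary points, or $f$ and $g$ are real analytic.

**(A4)** No block of $\nabla E$ vanishes on a set of positive measure.

Under (A1), the set $\{\|v^R\|\le C_2,\ \|v^I\|\le C_2\}$ is an admissible $\mathcal C$. Indeed, the entries of $\nabla^2E$ are polynomials in quantities that are bounded and uniformly continuous there. Thus the boundedness assumption of [1] implies (A2). For analytic activations, (A4) fails only if $E$ is independent of some block.

A run has *limiting Hessian* $H$ if it satisfies (A2) and $\nabla^2E(W^n)\to H$. If a run in $\mathcal C$ converges to $W^\star$, then $H=\nabla^2E(W^\star)$. An unbounded run may also have a limiting Hessian.

**Theorem 1.** *Assume (A1), $0<\beta\le\infty$ and $\eta K\le1$. Every run satisfying (A2) has the following properties:*

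*(i) $E(W^{n+1})\le E(W^n)$ for all $n$;*

*(ii) $E(W^n)$ converges;*

*(iii) $\nabla E(W^n)\to0$;*

*(iv) under (A3), either $\|W^n\|\to\infty$ or $W^n$ converges to a stationary point.*

*Suppose further that $\beta<1$, $\Delta^0=0$ and $\eta\le(1-\sqrt\beta)^2/(4K)$. Then:*

*(v) for almost every $W^0$, the limiting Hessian, if it exists, is positive semidefinite.*

Conclusions (i)–(iv) are essentially those of [1], combined with [12] in the analytic case. We include the alternative in (iv) because (A2) does not bound the hidden weights. The new conclusion is (v).

The next theorem concerns the rule without a cap.

**Theorem 2.** *Assume (A1), $\beta=\infty$ and $\eta K\le1/50$.*

*(vi) If a run has limiting Hessian $H$ and $q^0\ne0$, then*
$$\frac{\|\nabla E(W^{n+1})\|}{\|\nabla E(W^n)\|}\longrightarrow1-(\eta+\tau)\lambda$$
*for an eigenvalue $\lambda\ge0$ of $H$.*

*(vii) Assume (A4). For almost every $(W^0,\Delta^0)$, the limiting Hessian $H$ is positive semidefinite whenever it exists and at least one of the following holds:*

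*(a) $\limsup_n\max_b\tau_b^n<\sqrt{1-\eta K}$;*

*(b) no eigenvector of $H$ vanishes on a block.*

Call $W$ *irreducible* if all $v_m$ and $w_m$ are nonzero and $w_m\notin\{\pm w_k,\pm iw_k\}$ for $k\ne m$. For tanh, this says that no hidden neuron is idle or duplicated.

**Corollary.** *Let $f=g=\tanh$ and $J\ge4N$. For almost every training set, the following holds whenever $\beta=\infty$ and $\eta K\le1/50$. For almost every $(W^0,\Delta^0)$, if the run satisfies (A2) and has an irreducible accumulation point, then it converges geometrically to a strict local minimum of $E$.*

**Theorem 3.** *Let $0<s<1$ and $\bar\beta>1$, and let $r\ge2$ be an integer. For every sufficiently small $\eta$ there are a network with $C^r$ activations satisfying (A1), a training set, a nondegenerate saddle $W^\star$ and a nonempty open set $\mathcal U$ with the following property. From every $W^0\in\mathcal U$, the SCBPM ($\beta=\infty$, $\Delta^0=0$) converges to $W^\star$, all its momentum factors are below $\bar\beta$, and (A2) holds with $K=4$.*

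Hence (v) is false for every $\beta>1$, including $\beta=\infty$, however small $\eta K$ is required to be. We do not settle the case $\beta=1$, or whether analytic activations make the cap unnecessary at all saddles.

## 4. An Example

This section proves Theorem 3. Put

$$\theta=\frac{\tau}{a}<\frac12,\qquad G=\begin{pmatrix}1&2\\2&1\end{pmatrix}.$$

The eigenvalues of $G$ are $3$ and $-1$.

### 4.1 Periodic factors that stabilize a saddle

Consider the recursion in $\mathbb R^2\times\mathbb R^2$

$$\delta_{n+1}=-\eta Gy_n+\operatorname{diag}(\beta_{1,n},\beta_{2,n})\,\delta_n,\qquad y_{n+1}=y_n+\delta_{n+1}.\tag{2}$$

Fix $1<B_-<B_+<\min\{\bar\beta,\sqrt2\}$, an index $i\in\{1,2\}$ and $\kappa>0$. For small $\eta$, the intermediate value theorem gives an integer $k$ of order $\log(1/\eta)$ and a number $B\in[B_-,B_+]$ with

$$\eta\sum_{n=0}^k\sum_{l=0}^nB^l=\kappa .$$

Put $B_i=B$, and $B_j=1$ for $j\neq i$. A *stage* consists of $k+2$ steps in which coordinate $j$ uses the factors

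$$\epsilon_j,\ \underbrace{B_j,\dots,B_j}_{k},\ \epsilon_j,\qquad \epsilon_j=\theta(\theta/B_j)^{k/2}.$$

Their geometric mean is $\theta$.

Let $\|y_0\|,\|\delta_0\|\le1$. For $n\le k$,

$$(\delta_{n+1})_j=-\eta\sum_{l=0}^nB_j^{n-l}(Gy_l)_j+\epsilon_jB_j^n(\delta_0)_j .$$

Suppose that $\|y_l-y_0\|\le CB^{l-k}$ for $l\le n$. Since $\eta k\to0$ and $\theta B_+^2<1$, we obtain, uniformly as $\eta\to0$,

$$(\delta_{n+1})_j=-\eta\Big(\sum_{l=0}^nB_j^l\Big)(Gy_0)_j+o(B^{n-k}).\tag{3}$$

Because $\eta B^k\le\kappa$, the main term is $O(B^{n-k})$ with a constant independent of $C$. Summation therefore closes the induction for a fixed large $C$ and small $\eta$.

The sum of (3) over $n\le k$ is $-\kappa(Gy_0)_i+o(1)$ for $j=i$, and $o(1)$ for $j\ne i$. The last step has $\delta_{k+2}=o(1)$. Thus the linear map of the stage tends to $(y,\delta)\mapsto(T_i(\kappa)y,0)$, where $T_i(\kappa)$ subtracts $\kappa(Gy)_i$ from the $i$-th coordinate of $y$.

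We have

$$T_1(1)\,T_2(7/3)\,T_2(2)\,T_1(1)=0 .$$

Indeed, the rightmost map makes $Gy$ a multiple of $(0,1)$. The other three send $Gy=(0,1)$ successively to $(-4,-1)$, $(2/3,4/3)$ and $(0,0)$.

Repeat these four stages periodically, beginning at $n=1$, and let $P$ be the period. For small $\eta$, the recursion (2) is then asymptotically stable. Fix such an $\eta$. Since the geometric means equal $\theta$, there are positive $P$-periodic sequences $c_{i,n}$ with

$$\beta_{i,n}=\theta c_{i,n}/c_{i,n-1}.$$

### 4.2 An error function that produces these factors

We use two planar blocks $(t_i,y_i)$, one scalar block $\zeta$, and three further scalar blocks collected in $\zeta'$. For a small $\lambda>0$, put $\rho=1-a\lambda$, $\chi=\rho^{r+1}$ and

$$\bar t_{i,n}=-a\sum_{l\ge0}\chi^lc_{i,n+l},\qquad\text{so that}\qquad \chi\bar t_{i,n+1}=\bar t_{i,n}+ac_{i,n}.$$

Let $h$ be smooth, supported in $(-\frac12,\frac12)$, and equal to 1 on $[-\frac14,\frac14]$. Define

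$$\varphi_i(\zeta)=\sum_{n\in\mathbb Z}\chi^n(c_{i,n}+\bar t_{i,n})\,h(\log_\rho\zeta-n)\quad(\zeta>0),\qquad\varphi_i(\zeta)=0\quad(\zeta\le0).$$

The $l$-th derivative of $\varphi_i$ is $O(|\zeta|^{r+1-l})$, so $\varphi_i\in C^r$. Set

$$F=\frac\lambda2\zeta^2+\frac12\|\zeta'\|^2+\frac12y^TGy+\sum_{i=1}^2\Big(\frac12t_i^2-t_i\varphi_i(\zeta)\Big).$$

The origin is a nondegenerate saddle of $F$, and $\|\nabla^2F\|\le4$ on a ball around it. We apply the SCBPM to $F$.

On $I_n=\{\zeta>0:|\log_\rho\zeta-n|<1/4\}$, both $\varphi_i$ are constant. As $\lambda\to0$, we have $\log_\rho(1-\eta\lambda)\to1/(1+s)\in(\frac12,1)$. So for small $\lambda$ there is an open interval of $\zeta^0\in I_0$ with $\zeta^1=(1-\eta\lambda)\zeta^0\in I_1$. Thereafter $\zeta^{n+1}=\rho\zeta^n\in I_{n+1}$. The blocks in $\zeta'$ also tend geometrically to zero. All scalar blocks have momentum factors below 1.

Divide the planar blocks and their increments at time $n$ by $\chi^n$. Since (1) is positively homogeneous, the scaled variables obey a $P$-periodic recursion. This recursion has a periodic orbit on which block $i$ has

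$$\text{position }(\bar t_{i,n},0),\qquad\text{negative gradient }(c_{i,n},0),\qquad\text{last increment }(ac_{i,n-1}/\chi,0).$$

The momentum factors on this orbit are $\chi\beta_{i,n}<\bar\beta$, and the recursion is smooth near it.

The linearization splits into two parts. A perturbation of $t_i$ is multiplied by $(1-a)/\chi$ at each step, and it determines the perturbation of the next $t_i$-increment. The $y$-components obey

$$\chi\delta_{n+1}=-\eta Gy_n+\chi\operatorname{diag}(\beta_{1,n},\beta_{2,n})\delta_n,\qquad y_{n+1}=y_n/\chi+\delta_{n+1},$$

which tends to (2) as $\lambda\to0$. The periodic orbit is therefore asymptotically stable for small $\lambda$. Fix such a $\lambda$.

Start with $\Delta^0=0$, $y^0=0$ and

$$t_i^0=\bar t_{i,0}+c_{i,0}-\frac{1-a}{1-\eta}c_{i,0}.$$

The first step reaches the position of the periodic orbit with the correct direction of increment, so the run follows that orbit afterwards. Its factors at $n=1$ are $\chi(1+s)\beta_{i,1}(1-\eta)/(1-a)$. These are below 1 for small $\eta$, because $\beta_{i,1}=\epsilon_i\to0$.

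By stability, all nearby initial points give runs that converge to the origin with factors below $\bar\beta$. The scaling $(\zeta,t,y)\mapsto(\rho^P\zeta,\chi^Pt,\chi^Py)$ maps these runs to runs. Applying it repeatedly, and taking $\zeta'$ small, places them in any prescribed neighborhood of the origin.

### 4.3 Realization by a network

Take $L=1$, $M=2$ and zero targets. Relative to a base point $W^\star$, identify the four real hidden coordinates with $(\zeta,\zeta')$, the block $v^R$ with $(t_1,y_1)$, and the block $v^I$ with $(t_2,y_2)$.

Choose the hidden coordinates of $W^\star$ positive and distinct. Choose real inputs so that all products of an input and one of these coordinates are distinct. We may prescribe $f$ independently near these products. For each sample, the real and imaginary parts of the hidden outputs are then arbitrary $C^r$ functions of the corresponding hidden coordinates.

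If the numbers $S^R(W^\star;z^j)$ and $S^I(W^\star;z^j)$ are all distinct, we may also prescribe $g^2/2$ independently near each of them. Up to an additive constant, one sample can then contribute any of the following terms to $E$ near $W^\star$:

1. A smooth function of a real linear form in $(v^R,v^I)$. Use constant hidden outputs.
2. $-v_1^R(1+\varphi_1(\zeta))$ or $-v_1^I(1+\varphi_2(\zeta))$. Use $S=v_1(1+\varphi_i(\zeta))$.
3. $A+\log|v'|$, where $A$ is a $C^r$ function of one hidden coordinate that vanishes at $W^\star$, and $v'$ is the corresponding output coordinate. Use $S^R=\pm v'e^A$ and take a logarithm.

The quadratic part of $F$ in $(t,y)$ is a sum of terms of the first kind. Such terms also cancel the unwanted linear and logarithmic parts of the other two kinds. Hence finitely many samples give $E(W)=F(W-W^\star)+\text{const}$ near $W^\star$.

It remains to ensure the required distinctness. For generic base output weights, $S^R$ and $S^I$ are nonzero and unequal for each sample. Multiplying the hidden outputs of each sample by a suitable real constant, absorbed in $g$, separates different samples. Finally, extend $f$ and $g$ to compactly supported functions. This proves Theorem 3. □

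## 5. Proofs

We establish four lemmas and then derive the theorems.

**Lemma 1.** *Let $\beta<\infty$. For two runs of (1), let $e_n$ and $\delta_n$ be the differences of their vectors $q^n$ and $\Delta^n$. Then*

$$\|\delta_{n+1}-\eta e_n\|^2\le\tau^2\|e_n\|^2+\beta^2\|\delta_n\|^2.\tag{4}$$

**Proof.** In one block, write $\Delta=\|\Delta\|u$ with $\|u\|=1$. The momentum term is $Au$, where $A=\min\{\tau\|q\|,\beta\|\Delta\|\}$. Marking the second run by a tilde, we have

$$\begin{aligned}\|Au-\tilde A\tilde u\|^2&=(A-\tilde A)^2+A\tilde A\|u-\tilde u\|^2\\&\le\tau^2\|q-\tilde q\|^2+\beta^2(\|\Delta\|-\|\tilde\Delta\|)^2+\beta^2\|\Delta\|\|\tilde\Delta\|\|u-\tilde u\|^2\\&=\tau^2\|q-\tilde q\|^2+\beta^2\|\Delta-\tilde\Delta\|^2.\end{aligned}$$

Summing over the blocks gives (4). □

For a symmetric matrix $H$ with $\|H\|\le K$, define

$$Q(\xi,\delta)=\langle H\xi,\xi\rangle+\gamma\|\xi\|^2+\frac{\beta^2}\eta\|\delta\|^2,$$

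$$\mathcal T=\{W\in\mathcal C:\ \|\nabla^2E(W)-H\|\le\varepsilon,\ \|\nabla E(W)\|\le\varepsilon_0\}.$$

**Lemma 2.** *Let $\beta^2+\eta K<1$. If $\gamma>0$ is small enough, and then $\varepsilon>0$ is small enough, there are $\varepsilon_0,r_0>0$ with the following property. Suppose that two runs, with or without a cap, lie in $\mathcal T$ for $n\ge k$. Let $\xi_n$ be the difference of their weights, and put $\delta_n=\xi_n-\xi_{n-1}$ for $n>k$. Suppose that (4) holds for all $n\ge k$ with some vector $\delta_k$. If $\|\xi_k\|\le r_0$, then $Q(\xi_k,\delta_k)\ge0$.*

**Proof.** Given $\varepsilon$, uniform continuity gives $r_0$ such that

$$\|e_n+H\xi_n\|\le2\varepsilon\|\xi_n\|\qquad\text{whenever }\|\xi_n\|\le r_0.$$

Consider such an $n$. Drop the index, and use primes for time $n+1$. Expanding (4) gives

$$2\eta\langle e,\delta'\rangle\ge\|\delta'\|^2+(\eta^2-\tau^2)\|e\|^2-\beta^2\|\delta\|^2 .$$

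Put $Q_0=Q-\gamma\|\xi\|^2$. Since $\xi'=\xi+\delta'$,

$$\begin{aligned}Q_0'-Q_0&\le-\frac{1-\beta^2-\eta K}{\eta}\|\delta'\|^2-\frac{\eta^2-\tau^2}{\eta}\|e\|^2+4\varepsilon\|\xi\|\|\delta'\|\\&\le-c\big(\|\delta'\|^2+\|H\xi\|^2\big)+C\varepsilon\big(\|\xi\|^2+\|\delta'\|^2\big),\end{aligned}$$

where $c,C>0$ do not depend on $\gamma$ or $\varepsilon$.

By diagonalizing $H$, choose $\nu>0$ with $-\nu\langle H\xi,\xi\rangle\le c\|H\xi\|^2$ for all $\xi$. Using $2\|\xi\|\|\delta'\|\le\frac\nu2\|\xi\|^2+\frac2\nu\|\delta'\|^2$, we get

$$Q'-(1+\nu)Q\le-\Big(\frac{\nu\gamma}2-C\varepsilon\Big)\|\xi\|^2-\Big(c-\gamma-\frac{2\gamma}\nu-C\varepsilon\Big)\|\delta'\|^2\le0$$

for small $\gamma$ and then small $\varepsilon\le\gamma/4$.

If $Q<0$, then $\|H\xi\|\ge\gamma\|\xi\|$, so $2\varepsilon_0\ge\|e\|\ge\gamma\|\xi\|/2$. For small $\varepsilon_0$ it follows that

$$\|\xi'\|\le4\varepsilon_0/\gamma+2a\varepsilon_0\le r_0 .$$

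Thus $Q(\xi_k,\delta_k)<0$ would imply, by induction, that $\|\xi_n\|\le r_0$ for all $n\ge k$ and that $Q(\xi_n,\delta_n)\to-\infty$. This contradicts $Q\ge-Kr_0^2$. □

**Lemma 3.** *Let $\beta=\infty$ and $\eta K\le1/50$. Suppose that a run has limiting Hessian $H$, that $q^0\ne0$, and that $q^n\to0$. Then $H$ has an eigenvalue $\lambda\ge0$ such that*

$$Hq^n=\lambda q^n+o(\|q^n\|),\qquad\Delta^{n+1}=aq^n+o(\|q^n\|),\qquad q^{n+1}=(1-a\lambda)q^n+o(\|q^n\|).$$

**Proof.** After rescaling $E$, $\eta$ and $\tau$, we may assume $K=1$ and $a\le1/25$. Since $\|\Delta^{n+1}\|\le a\|q^n\|$, the ratio $\ell=\|q^{n+1}\|/\|q^n\|$ lies in $[1-a,1+a]$. In particular, $q^n\ne0$. Again dropping the index, put

$$p=\frac q{\|q\|},\quad R=\langle Hp,p\rangle,\quad\sigma=\|(H-R)p\|,\quad D=\Delta'-aq,\quad t=\frac{\|D\|}{a\|q\|},\quad\rho=1-aR .$$

Uniform continuity gives $q'=q-H\Delta'+o(\|q\|)$. Hence

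$$\frac{q'}{\|q\|}=\rho p+x,\qquad x=-a(H-R)p-\frac{HD}{\|q\|}+o(1),\qquad\|x\|\le a(\sigma+t)+o(1).$$

Therefore

$$\begin{aligned}\ell^2(R'-R)&=2\rho\langle(H-R)p,x\rangle+\langle(H-R)x,x\rangle\\&\le2\rho a(\sigma t-\sigma^2)+2a^2(\sigma+t)^2+o(1)\\&\le a\big[(\rho+4a)t^2-(\rho-4a)\sigma^2\big]+o(1).\end{aligned}$$

As $\rho,\ell\in[0.96,1.04]$, this yields

$$R'-R\le a(1.4t^2-0.7\sigma^2)+o(1).\tag{5}$$

Let $u_b=\Delta_b/\|\Delta_b\|$, with $u_b=0$ if $\Delta_b=0$. Then $D_b=\tau(\|q_b\|u_b-q_b)$. Since $\tau<\eta$, the angle between $u_b'$ and $q_b$ is at most half the angle between $u_b$ and $q_b$. Comparing chords gives

$$\tau\big\|\|q_b\|u_b'-q_b\big\|\le\|D_b\|/\sqrt2 .$$

This also holds if $u_b=0$ or $q_b=0$, since the left side then vanishes. The map $y\mapsto\|y\|u_b'-y$ is 2-Lipschitz, so

$$\|D_b'\|\le2\tau\|q_b'-\rho q_b\|+\rho\|D_b\|/\sqrt2 .$$

Combining the blocks and using $2\tau\le a$, we obtain $t'\le0.81t+0.042\sigma+o(1)$. By convexity,

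$$t'^2\le0.81t^2+0.01\sigma^2+o(1).$$

Together with (5), this shows that the bounded quantity $\Psi=R+10at^2$ satisfies

$$\Psi'\le\Psi-\frac a2(\sigma^2+t^2)+o(1).\tag{6}$$

The distance from $\Psi$ to the spectrum of $H$ is at most $\sigma+10at^2$. Take a compact interval of positive length that misses the spectrum. By (6), at late times $\Psi$ decreases whenever it lies in this interval, and it can increase only by $o(1)$ elsewhere. It therefore eventually stops crossing the interval upwards. Since the spectrum is finite, $\Psi$ converges.

Now (6) gives $\sigma,t\to0$, so $R$ tends to an eigenvalue $\lambda$. The three formulas follow, and $q^n\to0$ forces $\lambda\ge0$. □

**Lemma 4.** *Let $f=g=\tanh$ and $J\ge4N$. For almost every training set, the Hessian at every irreducible stationary point is nonsingular and has no eigenvector that vanishes on a block.*

**Proof.** Fix an irreducible $W$ and a unit vector $\xi$. The $2M$ real linear forms $\ell_k(z)$, namely $(w_m^Tz)^R$ and $(w_m^Tz)^I$, are nonzero and distinct up to sign. The derivative of $S^R$ in the weight direction $\xi$ has the form

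$$\partial_\xi S^R=\sum_k\big(\alpha_k\tanh\ell_k+\tilde\ell_k\operatorname{sech}^2\ell_k\big).$$

The constants $\alpha_k$ and the linear forms $\tilde\ell_k$ are not all zero, because every $v_m\ne0$.

Restrict this function to a generic line $t\mapsto tz$ and continue it to complex $t$. The nonzero term with the largest $|\ell_k(z)|$ has a pole at $i\pi/(2\ell_k(z))$, where the other terms are regular. Hence $\partial_\xi S^R\not\equiv0$. In the same way, $S^R$ has a pole. Poles of $\tanh S^R$ accumulate there, so $\tanh S^R$ is not meromorphic on $\mathbb C$.

Let $E_p$ be the error of one sample $p=(z,d)$, and put

$$\psi(p)=(\nabla E_p(W),\nabla^2E_p(W)\xi)\in\mathbb R^{2N}.$$

Suppose that $\langle c,\psi\rangle$ is constant, where $c=(c_1,c_2)$. Differentiating in $d^R$ and dividing by $\operatorname{sech}^2S^R$ gives

$$\partial_{c_1}S^R+\partial_{c_2}\partial_\xi S^R=2\tanh S^R\cdot\partial_{c_2}S^R\cdot\partial_\xi S^R .$$

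If $c_2\neq0$, this makes $\tanh S^R$ meromorphic on a generic line. So $c_2=0$, and then $c_1=0$. Thus, for each unit vector $c$, the critical set of the analytic function $\langle c,\psi\rangle$ has codimension at least 1.

All sets considered here are definable in the real exponential field, which is o-minimal [13]. In such a structure, the union of a definable $k$-parameter family of sets of codimension at least $l$ has codimension at least $l-k$ [14, Chapter 4].

The map $(p_1,\dots,p_J)\mapsto\sum_j\psi(p_j)$ fails to be a submersion only if, for some unit $c$, every $p_j$ is critical for $\langle c,\psi\rangle$. This happens on a set of codimension at least $J-(2N-1)\ge2N$. Hence every level set of the map has codimension at least $2N$.

A training set that violates the lemma lies in the level set of $(0,\lambda\xi)$ for some $(W,\xi,\lambda)$ with $\lambda=0$ or with $\xi_b=0$ for some $b$. These triples form a set of dimension at most $2N-1$. The violating training sets therefore have positive codimension, and so measure zero. □

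**Proof of Theorem 1.** By (1), $\|\Delta^{n+1}-\eta q^n\|\le\tau\|q^n\|$. Squaring this and using $\eta K\le1$, we get

$$E(W^{n+1})-E(W^n)\le-\langle q^n,\Delta^{n+1}\rangle+\frac K2\|\Delta^{n+1}\|^2\le-\frac{\eta^2-\tau^2}{2\eta}\|q^n\|^2.\tag{7}$$

Since $E\ge0$, conclusions (i)–(iii) follow.

For (iv), note that the increments tend to zero and that every accumulation point is stationary. An isolated accumulation point is therefore the limit, which settles the case of a finite stationary set.

For analytic $E$ we use [12, Theorem 3.2]. Its hypotheses are that $E(W^n)-E(W^{n+1})\ge c\|q^n\|\|\Delta^{n+1}\|$ for a fixed $c>0$, and that equal consecutive errors imply equal iterates. Its conclusion is that $W^n$ converges or $\|W^n\|\to\infty$. Both hypotheses follow from (7) and $\|\Delta^{n+1}\|\le a\|q^n\|$.

We turn to (v). The assumptions give $\beta^2+\eta K<1$. Fix a symmetric $H$ with $\|H\|\le K$ and an eigenvalue $-\mu<0$. Take $\mathcal T$ from Lemma 2, with $\gamma$ and $\varepsilon$ small. We claim that, for every $n_0$, the closed set

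$$A=\{W^0:\ W^n\in\mathcal C\text{ for all }n,\ \ W^n\in\mathcal T\text{ for }n\ge n_0\}$$

is null. This suffices. By (iii), a run whose limiting Hessian is at distance less than $\varepsilon$ from $H$ eventually lies in $\mathcal T$, and countably many such balls cover all the matrices concerned.

Suppose that $A$ has positive measure. By Lemma 1, the maps $W^0\mapsto W^n$ are locally Lipschitz. The theorems of Rademacher and Lebesgue give a density point of $A$ at which all these maps are differentiable. Let $\xi_n$ and $\delta_n$ be the derivatives of $W^n$ and $\Delta^n$ at this point in a direction $\xi_0\neq0$. Then $\delta_0=0$, $\xi_{n+1}=\xi_n+\delta_{n+1}$, and (4) gives

$$\|\delta_{n+1}\|\le a\|\nabla^2E(W^n)\xi_n\|+\beta\|\delta_n\|.\tag{8}$$

Put $\omega=\sqrt\beta$ and $\omega_1=\omega+(1-\omega)^2-aK>\omega$. If $\omega\|\delta_n\|\le(1-\omega)\|\xi_n\|$, then (8) gives $\|\delta_{n+1}\|\le(1-\omega_1)\|\xi_n\|$. By induction,

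$$\omega\|\delta_n\|\le(1-\omega)\|\xi_n\|,\qquad\|\xi_{n+1}\|\ge\omega_1\|\xi_n\|\qquad\text{for all }n.\tag{9}$$

In particular, the linear map $\xi_0\mapsto\xi_n$ is invertible.

Next put $\kappa=a/(\omega(1-\omega))$ and $Y_n=\|\delta_n\|-\kappa\|H\xi_n\|$. We have $1+\kappa K\le1/\omega$ and $a/\omega=\kappa(1-\omega)$. For $n\ge n_0$, (8) therefore gives

$$Y_{n+1}\le(1+\kappa K)\|\delta_{n+1}\|-\kappa\|H\xi_n\|\le\omega Y_n+\frac{a\varepsilon}\omega\|\xi_n\| .$$

Combining this with (9), we find $k\ge n_0$, independent of $\xi_0$, such that

$$Y_k\le C_0\varepsilon\|\xi_k\|,\qquad C_0=\frac{2a}{\omega(\omega_1-\omega)}.$$

Choose $\xi_0$ so that $\xi_k$ is a unit eigenvector of $H$ for $-\mu$. Then

$$Q(\xi_k,\delta_k)\le-\mu+\gamma+\frac{\beta^2}\eta(\kappa\mu+C_0\varepsilon)^2.$$

This is negative for small $\gamma$ and $\varepsilon$, because

$$\frac{\beta^2\kappa^2\mu}{\eta}\le\frac{4\beta\eta K}{(1-\omega)^2}\le\beta<1.$$

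By density, there are points of $A$ that approach our base point with limiting direction $\xi_0/\|\xi_0\|$. For such a point sufficiently close to the base point, the two runs differ at time $k$ by at most $r_0$, and their difference has $Q<0$. This contradicts Lemma 2 and proves (v). □

**Proof of Theorem 2.** Conclusion (vi) follows from (iii) and Lemma 3.

For (vii), we may assume $q^0\ne0$ by (A4). Under (b), Lemma 3 and compactness of the unit sphere of the eigenspace give $\|q_b^n\|\ge c\|q^n\|$ for some $c>0$, all $b$ and all large $n$. Hence

$$\tau_b^n\to\frac{\tau}{a}(1-a\lambda)<\frac12 ,$$

so (b) implies (a). It remains to treat (a).

Without a cap, the iteration depends on $\Delta^n$ only through the directions $u_b=\Delta_b^n/\|\Delta_b^n\|$. Let $\mathbb S$ be the product of the unit spheres of the blocks, with counting measure for scalar blocks. Let $\mathcal N\subset\mathbb R^N\times\mathbb S$ be the set where some $q_b$ vanishes. It is closed, and it is null by (A4). Outside $\mathcal N$, one step is the $C^1$ map

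$$\Phi(W,u)=\big(W+\Delta,\ (\Delta_b/\|\Delta_b\|)_b\big),\qquad\Delta_b=\eta q_b+\tau\|q_b\|u_b .$$

Fix $W\in\mathcal C$ with all $q_b\ne0$. We claim that $D\Phi$ is invertible at the points $u_b=\pm q_b/\|q_b\|$. Let $(\xi,\dot u)$ lie in its kernel, and let $\dot\Delta$ and $\dot q$ be the induced variations. Then $\xi=-\dot\Delta$, and each $\dot\Delta_b$ is parallel to $u_b$. Since $\dot u_b\perp u_b$,

$$\langle\dot\Delta_b,u_b\rangle=(\eta\pm\tau)\langle\dot q_b,u_b\rangle .$$

Thus $\|\xi\|\le aK\|\xi\|$, so $\xi=0$. Then $\tau\|q_b\|\dot u_b=\dot\Delta_b=0$, which proves the claim.

For fixed $W$, the squared Jacobian of $\Phi$ is analytic in $u$. Every component of $\mathbb S$ contains one of the points just considered, so the Jacobian is nonzero for almost every $u$. By Fubini's theorem and the inverse function theorem, the preimage of any null set meets $(\mathcal C\times\mathbb S)\setminus\mathcal N$ in a null set.

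Now fix a rational $\beta_0\in(0,\sqrt{1-\eta K})$ and a symmetric $H$ with $\|H\|\le K$ and an eigenvalue $-\mu<0$. Take $\mathcal T$ from Lemma 2, with $\beta_0$ in place of $\beta$ and with $\gamma<\mu$. Let $Z$ be the Borel set of states $(W,u)$ whose run stays in $\mathcal T$ and has all factors at most $\beta_0$ after the first step.

Consider two states of $Z$ with the same $u$. Their first steps satisfy (4) with $\delta_0=0$, and their later steps satisfy it by Lemma 1. If their weights differed by an eigenvector for $-\mu$ of length at most $r_0$, we would have $Q(\xi_0,0)<0$, contrary to Lemma 2. So, for each $u$, the set $Z$ meets every line parallel to such an eigenvector in a countable set. By Fubini's theorem, $Z$ is null.

It follows that almost no initial state reaches $\mathcal N\cup Z$ while its run stays in $\mathcal C$. A union over the rational numbers $\beta_0$ and over countably many matrices $H$, as in the proof of (v), gives (vii). □

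**Proof of the Corollary.** By the proof of Lemma 4, no partial derivative of $S^R$ at an irreducible point vanishes identically in $z$. Hence, for almost every training set, $E$ depends on every block, and (A4) holds by analyticity. Take such a training set that also satisfies Lemma 4.

By (iv), the run converges to its irreducible accumulation point. The Hessian there is nonsingular and satisfies (b). By (vii), it is positive definite for almost every $(W^0,\Delta^0)$, so the limit is a strict local minimum. Finally, (vi) with $\lambda>0$ and the bound $\|\Delta^{n+1}\|\le a\|q^n\|$ give geometric convergence. □

## References

[1] Zhang H., Wu W.: Convergence of split-complex backpropagation algorithm with a momentum. Neural Network World, **21**, 2011.

[2] Wu W., Zhang N., Li Z., Li L., Liu Y.: Convergence of gradient method with momentum for back-propagation neural networks. J. Comput. Math., **26**, 2008, pp. 613–623.

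[3] Zhang H., Xu D., Zhang Y.: Boundedness and convergence of split-complex back-propagation algorithm with momentum and penalty. Neural Process. Lett., **39**, 2014.

[4] Mu S., Klabjan D.: Convergence guarantees of gradient descent for neural networks via generalized Lipschitz smoothness. arXiv:2608.11479, 2026.

[5] Lee J. D., Simchowitz M., Jordan M. I., Recht B.: Gradient descent only converges to minimizers. In: Proc. COLT, 2016.

[6] Panageas I., Piliouras G.: Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. In: Proc. ITCS, 2017.

[7] O'Neill M., Wright S. J.: Behavior of accelerated gradient methods near critical points of nonconvex functions. Math. Program., **176**, 2019.

[8] Cheridito P., Jentzen A., Rossmannek F.: Gradient descent provably escapes saddle points in the training of shallow ReLU networks. arXiv:2208.02083, 2022.

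[9] Lewowicz J.: Lyapunov functions and topological stability. J. Differential Equations, **38**, 1980.

[10] Sontag E. D.: Critical points for least-squares problems involving certain analytic functions, with applications to sigmoidal nets. Adv. Comput. Math., **5**, 1996.

[11] Fefferman C.: Reconstructing a neural net from its output. Rev. Mat. Iberoamericana, **10**, 1994.

[12] Absil P.-A., Mahony R., Andrews B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim., **16**, 2005.

[13] Wilkie A. J.: Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc., **9**, 1996.

[14] van den Dries L.: Tame Topology and O-minimal Structures. Cambridge University Press, 1998.
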